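\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Powered-Fej\'er Concentration Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Battagliola and Peralta built matrix-exponential laws $X_m$ from a logarithmic power of the Fej\'er kernel and proved that $\Var(X_m)=\Theta(\log m/m^2)$ and $\E[X_m]=1+O(\log m/m^2)$, so that these laws eventually beat the Erlang bound. We give a short, elementary proof of their theorem. A symmetry inequality reduces both assertions to the mean-square error $\E[(X_m-1)^2]$. Periodicity alone bounds this error from below, and a rational envelope for the kernel bounds it from above. These two bounds have explicit constants and hold for every $m\ge3$.
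\end{abstract}

\section{Introduction}\label{sec:intro}

A positive random variable $X$ is a good substitute for a fixed delay when its squared coefficient of variation $\SCV(X)=\Var(X)/\E[X]^2$ is small. Aldous and Shepp \cite{aldous1987} showed that a phase-type law with $n$ phases has SCV at least $1/n$, the value attained by the Erlang law. Matrix-exponential (ME) laws of the same order can do much better, as numerical optimization has shown \cite{horvath2016,horvath2020}. Battagliola and Peralta \cite{bp} proved that the advantage survives as the order grows. Their powered-Fej\'er concentrated matrix-exponential (PF-CME) law $X_m$ has order $n_m\asymp m\log m$, and their concentration law \cite[Theorem~6]{bp} gives $\SCV(X_m)\asymp\log^3n_m/n_m^2$. They have since reached the rate $O(n^{-2})$ with other densities, both with real poles \cite{bpreal} and with harmonic poles \cite{bpharm}. For the PF-CME concentration law itself, the proof in \cite{bp} is the only one we know. It bounds the Fej\'er kernel separately on a peak, a transition region and a tail, and then estimates three moments on each region.

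This paper proves the same statement, Theorem~\ref{thm:main} below, by estimating only the mean-square error $D_m=\E[(X_m-1)^2]$. This suffices because evenness of the kernel gives $|\E[X_m]-1|\le D_m$. The mass beyond the first period is known exactly, and it already forces the required lower bound on $D_m$. For the upper bound, we dominate the kernel by one rational function over a whole period, which leaves two elementary integrals.

Several ingredients come from earlier work. The construction and the computation of its order are those of \cite{bp}, and our identity \eqref{eq:shift} is the one-step form of the geometric decomposition in \cite[Lemma~3]{bp}. Evenness is used in \cite[Theorem~5]{bp} to cancel the first moment on the peak, and Lemma~\ref{lem:bias} turns that cancellation into a global inequality. The proof of \cite[Theorem~4.3]{bpharm} also works with the second moment about the peak, and it bounds a normalizing constant by Bernoulli's inequality and by pairing opposite points. Powers of the Fej\'er kernel are the generalized Jackson kernels. It is classical to bound their mass from the central peak and their moments from algebraic decay \cite[Chapter~7]{devore1993}; here we must also track the dependence on the power. The trigonometric step in Lemma~\ref{lem:kernel} is a form of the identity $4/\sin^2 2v=1/\sin^2v+1/\cos^2v$, familiar from Hofbauer's evaluation of $\sum k^{-2}$ \cite{hofbauer2002}.

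All asymptotic notation refers to $m\to\infty$. We write $a_m\asymp b_m$ or $a_m=\Theta(b_m)$ when $a_m/b_m$ eventually lies between two positive constants, and $a_m\sim b_m$ when this ratio tends to $1$. The expectation of $V$ over an event $B$ is denoted by $\E[V;B]$.

\section{The damped-periodic framework}\label{sec:background}

An ME representation of order $n$ expresses a probability density on $[0,\infty)$ as $\bm{\alpha}\e^{Tt}\bm{s}$, with $T$ a real $n\times n$ matrix. Such a representation exists exactly when the Laplace transform of the density is rational, and the least possible $n$ is the degree of its denominator in lowest terms \cite[Chapter~4]{bladt2017}. We need this fact only to identify the order. The moment estimates use the following structure.

\begin{assumption}[Damped-periodic framework]\label{ass:framework}
The random variable $X$ has density proportional to $\e^{-t}w(t-1)$ on $[0,\infty)$, where $w:\R\to[0,\infty)$ is continuous, even, periodic with period $h>0$, and not identically zero.
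\end{assumption}

The error $Z:=X-1$ then has density
\[
  \frac{\e^{-s}w(s)}{A},\quad s\ge-1,\qquad\text{where}\quad A:=\int_{-1}^\infty\e^{-s}w(s)\,\dd s.
\]
All its moments are finite because $w$ is bounded. Replacing $s$ by $s+h$ multiplies this density by $q:=\e^{-h}$. Hence, for every measurable $\varphi\ge0$,
\begin{equation}\label{eq:shift}
  \E[\varphi(Z);\,Z\ge h-1]=q\,\E[\varphi(Z+h)].
\end{equation}

\section{The PF-CME family}\label{sec:family}

For an integer $m\ge2$, let
\[
  \Phi_m(\theta):=\frac1m\Biggl|\sum_{j=0}^{m-1}\e^{\ii j\theta}\Biggr|^2
  =\frac1m\left(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\right)^{2}
\]
be the Fej\'er kernel, and put
\[
  r_m:=\lceil\log m\rceil,\qquad h_m:=2\log m+\log\log m,\qquad \omega_m:=2\pi/h_m.
\]

\begin{definition}[PF-CME density \cite{bp}]\label{def:family}
The random variable $X_m$ has density $f_m(t)=C_m\e^{-t}w_m(t-1)$ on $[0,\infty)$, where $C_m$ is the normalizing constant and
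\[
  w_m(s):=\left(\frac{\Phi_m(\omega_m s)}{m}\right)^{r_m}.
\]
\end{definition}

We have divided the kernel of \cite{bp} by $m$ so that $w_m(0)=1$, which does not change $f_m$. Assumption~\ref{ass:framework} holds with $w=w_m$ and $h=h_m$.

\begin{proposition}[ME order]\label{prop:order}
For $m\ge2$, the minimal ME order of $X_m$ is $n_m:=2r_m(m-1)+1$.
\end{proposition}

\begin{proof}
Let $L=r_m(m-1)$ and $z=\e^{\ii\omega_ms}$. Then
\[
  w_m(s)=m^{-2r_m}z^{-L}(1+z+\dots+z^{m-1})^{2r_m}=\sum_{|\ell|\le L}b_\ell z^\ell,
\]
with every $b_\ell>0$. The Laplace transform of $f_m$ at $\lambda$ is therefore $C_m\sum_{|\ell|\le L}b_\ell\e^{-\ii\ell\omega_m}/(\lambda+1-\ii\ell\omega_m)$. It has exactly $2L+1$ poles, all simple.
\end{proof}

\section{Asymptotics and comparisons}\label{sec:comparison}

We begin with the reduction to the mean-square error.

\begin{lemma}[Bias bound]\label{lem:bias}
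Under Assumption~\ref{ass:framework}, $|\E[Z]|\le\E[Z^2]$.
\end{lemma}

\begin{proof}
Since $w$ is even and $\sinh s\le s\cosh s$ for $s\ge0$,
\[
  \left|\int_{-1}^1s\,\e^{-s}w(s)\,\dd s\right|
  =2\int_0^1s\sinh(s)\,w(s)\,\dd s
  \le2\int_0^1s^2\cosh(s)\,w(s)\,\dd s
  =\int_{-1}^1s^2\e^{-s}w(s)\,\dd s.
\]
On the rest of the support, $1\le s\le s^2$. Add the two contributions and divide by $A$.
\end{proof}

From now on $m\ge3$, $Z=X_m-1$, and we drop the index from $r_m$, $h_m$ and $w_m$. Since $\log m>1$,
\begin{equation}\label{eq:params}
  r\ge2,\qquad 2<2\log m\le h\le3\log m,\qquad q=\frac1{m^2\log m}\le\frac19.
\end{equation}
The width of the peak of $w$ is measured by
\begin{equation}\label{eq:eps}
  \eps:=\frac hm\sqrt{\frac2r},\qquad\text{which satisfies}\quad \eps\le\frac hm\le3\quad\text{and}\quad\eps^2\le2h^2q.
\end{equation}

\begin{lemma}[Kernel envelope]\label{lem:kernel}
For $m\ge3$, $|s|\le h/2$ and $y=s/\eps$,
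\[
  1-9y^2\le w(s)\le\frac1{(1+y^2)^2}.
\]
\end{lemma}

\begin{proof}
As $w$ is even and $w(0)=1$, we may take $s>0$. Put $u=\pi s/h\in(0,\pi/2]$, $v=mu/2$ and $a=(m/2)\sin u$. Then $mu=\pi y\sqrt{2/r}$, and $w(s)=F^r$ with
\[
  F:=\left(\frac{\sin mu}{m\sin u}\right)^2=\frac{\sin^2v\,\cos^2v}{a^2}.
\]
The inequality $\sin u\ge2u/\pi$ gives $a\ge2v/\pi=y\sqrt{2/r}$. We also have $a\ge|\sin v|$. Indeed, if $v\ge\pi/2$ then $a\ge1$, and otherwise $a=v(\sin u)/u\ge\sin v$, because $u\le v$ and $(\sin x)/x$ decreases on $(0,\pi/2]$. Thus $F\le\cos^2v$ and $a^2F\le\sin^2v$, and adding these gives $(1+a^2)F\le1$. By Bernoulli's inequality with exponent $r/2\ge1$,
\[
  w(s)\le\left(1+\frac{2y^2}{r}\right)^{-r}\le(1+y^2)^{-2}.
\]
The lower bound is trivial unless $y\le1/3$. In that case $mu\le\pi/3$, and
\[
  \frac{\sin mu}{m\sin u}\ge\frac{\sin mu}{mu}\ge1-\frac{(mu)^2}6=1-\frac{\pi^2y^2}{3r}>0.
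\]
Bernoulli's inequality with exponent $2r$ gives $w(s)\ge1-2\pi^2y^2/3\ge1-9y^2$.
\end{proof}

\begin{theorem}[Mean-square error]\label{thm:mse}
For every $m\ge3$, the quantity $D_m=\E[(X_m-1)^2]$ satisfies
\[
  (h-1)^2q\le D_m\le54\,h^2q.
\]
In particular, $D_m\asymp\log m/m^2$.
\end{theorem}

\begin{proof}
Taking $\varphi=1$ in \eqref{eq:shift} gives $\Prob(Z\ge h-1)=q$, which proves the lower bound.

For the upper bound, consider first the period $[-1,h-1]$. On $[-1,h/2]$ we have $\e^{-s}\le\e$. On $[h/2,h-1]$ we have $s^2\e^{-s}\le1\le(s-h)^2$, and the shift $s\mapsto s-h$ carries this interval onto $[-h/2,-1]$ without changing $w$. Hence Lemma~\ref{lem:kernel} gives
\[
  \int_{-1}^{h-1}s^2\e^{-s}w(s)\,\dd s
  \le\e\int_{-h/2}^{h/2}s^2w(s)\,\dd s
  \le\e\,\eps^3\int_\R\frac{y^2\,\dd y}{(1+y^2)^2}=\frac{\pi\e}2\,\eps^3.
\]
Since $\eps/3\le1\le h/2$, it also gives
\[
  A\ge\int_{-\eps/3}^0w(s)\,\dd s\ge\eps\int_{-1/3}^0(1-9y^2)\,\dd y=\frac{2\eps}9.
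\]
Dividing, and using \eqref{eq:eps}, we get $\E[Z^2;\,Z<h-1]\le(9\pi\e/4)\eps^2\le20\eps^2\le40h^2q$. Now \eqref{eq:shift} with $\varphi(s)=s^2$ yields
\begin{equation}\label{eq:recursion}
  D_m=\E[Z^2;\,Z<h-1]+q\,\E[(Z+h)^2]\le40h^2q+2q(D_m+h^2).
\end{equation}
As $D_m$ is finite and $1-2q\ge7/9$, it follows that $D_m\le54h^2q$. The last assertion follows from \eqref{eq:params}.
\end{proof}

\begin{theorem}[Concentration law, {\cite[Theorem~6]{bp}}]\label{thm:main}
The PF-CME variable $X_m$ has minimal ME order $n_m=2r_m(m-1)+1$. As $m\to\infty$,
\[
  \Var(X_m)=\Theta\!\left(\frac{\log m}{m^2}\right),\qquad
  \E[X_m]=1+O\!\left(\frac{\log m}{m^2}\right),
\]
and $\SCV(X_m)=\Theta(\log m/m^2)=\Theta(\log^3n_m/n_m^2)$.
\end{theorem}

\begin{proof}
The order is given by Proposition~\ref{prop:order}. Since $\Var(X_m)=D_m-\E[Z]^2$, Lemma~\ref{lem:bias} shows that
\[
  |\E[X_m]-1|\le D_m,\qquad D_m-D_m^2\le\Var(X_m)\le D_m.
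\]
By Theorem~\ref{thm:mse}, $D_m\asymp\log m/m^2\to0$, and the three estimates in terms of $m$ follow. Lastly, $n_m\sim2m\log m$ and $\log n_m\sim\log m$, so $\log^3n_m/n_m^2\sim\log m/(4m^2)$.
\end{proof}

This completes the proof of the concentration law. It implies $n_m\SCV(X_m)\to0$, so for large $m$ the SCV of $X_m$ is below that of every phase-type law with $n_m$ phases.

The envelope can also serve as a dominating function. As a supplement, we use it to find the limits of the two ratios shown to be bounded in \cite[Corollary~7]{bp}.

\begin{corollary}[Limiting constants]\label{cor:constants}
As $m\to\infty$,
\[
  \frac{m^2}{\log m}\,\SCV(X_m)\to4+\frac6{\pi^2},\qquad
  \frac{n_m^2}{\log^3n_m}\,\SCV(X_m)\to16+\frac{24}{\pi^2}.
\]
\end{corollary}

\begin{proof}
Note that $\eps^2\sim8\log m/m^2\to0$. For fixed $y\ne0$ and $u=\pi\eps y/h$, Taylor's formula gives
\[
  \frac{\sin mu}{m\sin u}=1-\frac{(m^2-1)u^2}6+O(m^4u^4)=1-\frac{\pi^2y^2+o(1)}{3r},
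\]
so $w(\eps y)\to\e^{-2\pi^2y^2/3}$. By Lemma~\ref{lem:kernel}, $\e^{-s}w(s)\le\e\,(1+s^2/\eps^2)^{-2}$ on $[-1,h/2]$. On $[h/2,h-1]$ it gives $w(s)=w(s-h)\le\eps^4$, so that interval contributes $O(\eps^4)$ to the integrals below. By dominated convergence,
\[
  \eps^{-k-1}\int_{-1}^{h-1}s^k\e^{-s}w(s)\,\dd s\to\int_\R y^k\e^{-2\pi^2y^2/3}\,\dd y,\qquad k=0,2.
\]
For $k=0$ the integral on the left is $(1-q)A$. Taking the quotient, we obtain
\[
  \E[Z^2;\,Z<h-1]\sim\frac{3\eps^2}{4\pi^2}\sim\frac6{\pi^2}\,\frac{\log m}{m^2}.
\]
Since $\E[Z]$ and $\E[Z^2]$ tend to $0$, the other term in the identity in \eqref{eq:recursion} is $q\,\E[(Z+h)^2]\sim h^2q\sim4\log m/m^2$. The proof of Theorem~\ref{thm:main} gives $\SCV(X_m)\sim D_m$ and $n_m^2/\log^3n_m\sim4m^2/\log m$, and both limits follow.
\end{proof}

The limits are about $4.61$ and $18.43$, whereas \cite[Table~1]{bp} reports $5.85$ and $10.19$ at $m=2000$. Slow convergence is to be expected, since $h_m\sim2\log m$ and $\log n_m\sim\log m$ both have relative errors of order $\log\log m/\log m$.

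\section{Conclusion}\label{sec:conclusion}

The PF-CME concentration law follows from a two-sided bound on the mean-square error. The control of the mean by this error uses only evenness, and the lower bound on the error uses only periodicity. The shape of the Fej\'er kernel matters only for the upper bound, where a parabola below the powered kernel and a rational function above it are enough. The proof of Theorem~\ref{thm:main} therefore needs no Gaussian approximation of the peak and no separate transition or tail bounds for the kernel.

\end{document}
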